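# How Often the Order Restricted $L_1$ Fit of a Two Way Table Is Unique

Claude

*Autonomous unpublished manuscript*

ABSTRACT. An $m\times n$ table is fitted in the $L_1$ norm by nondecreasing row and column effects. The entries are independent, with a common continuous law whose density near the median is bounded away from $0$ and $\infty$. For large tables of any shape we find the exponent of the probability that the best fit is unique. We also find, to first order, the dimension of the set of best fits and the least and greatest numbers of levels in that set. The answers depend on parity and on an explicit sequence of algebraic numbers.

## 1. Introduction

Let $A=(a_{ij})$ be an $m\times n$ table. Among the fits $\theta_{ij}=r_i+s_j$ with $r_1\le\dots\le r_m$ and $s_1\le\dots\le s_n$, consider those which minimize

$$(P):\quad \sum_{i=1}^m\sum_{j=1}^n|a_{ij}-r_i-s_j|.$$

They form a polytope, whose dimension we call $d$. A *row level set* of a fit is a maximal set of rows with equal effects. Let $K^-$ and $K^+$ be the least and greatest numbers of row level sets of an optimal fit. We ask how far (P) determines the smoothing when the table is pure noise.

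The problem without the order restriction is treated in [1] and [2]. Chung [3] gives a dual for (P) and a network algorithm which produces one optimal fit. For a single column, the set of all optimal fits to given data is described in [4] and [5]. The least squares fit is unique and separates into a row problem and a column problem. Its number of row levels is distributed as the number of cycles of a random permutation, by the work of Sparre Andersen [6] and Spitzer [7]; ties are treated in [6] and [8]. The problem (P) does not separate, and we know of no published result on the law of $d$ or $K^\pm$.

The answers involve the numbers

$$\gamma_n=\prod_{\zeta^n=1}\frac{2}{1+\sqrt{1-\zeta^2}},$$

with the principal square root. The first four are $2,\ 4,\ 1.51\ldots,\ 48-32\sqrt2$, and $\gamma_n\to1$. Under the assumptions in the abstract, as $m\to\infty$, equally good fits have every number of row levels from about $\log m$ to about $\gamma_n\log m$. For fixed odd $n$ the fit is unique with probability $m^{-1+1/(2\gamma_n)+o(1)}$. For an odd square table the probability is $n^{-1+o(1)}$. Theorem 2.3 covers all shapes.

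The proof adapts two classical ideas. Lemma 3.1 is a version of the Bohnenblust–Spitzer rearrangement [7]; counting theorems of this kind for Euclidean projections are in [9] and [10]. The logarithmic identity in Lemma 4.1 and the series for $\log\gamma_n$ come from fluctuation theory [11, Chapter XII].

## 2. Dual Problem

In this section $d$ and $K^+$ are expressed through the dual solution, and the main theorem is stated. For a matrix $w$, let $b_i$ be the sum of its first $i$ rows and $c_j$ the sum of its first $j$ columns. The dual is

$$(D):\quad \max\sum_{i,j}a_{ij}w_{ij}\quad\text{subject to}\quad w_{ij}\in\{0,\pm1\},\quad b_i\ge0,\quad c_j\ge0,\quad b_m=c_n=0.$$

By [3, Theorem 2.3], the optimal values of (P) and (D) agree, and feasible $\theta$ and $w$ are both optimal exactly when the following hold. The second condition has been summed by parts.

CONDITION A: $w_{ij}=\operatorname{sgn}(a_{ij}-\theta_{ij})$ if $a_{ij}\ne\theta_{ij}$.

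CONDITION B: $b_i=0$ if $r_i<r_{i+1}$, and $c_j=0$ if $s_j<s_{j+1}$.

Thus $w$ sums to zero over every level set. If $I$ is a union of row level sets and $H$ a union of column level sets, it follows that

$$\sum_{I\times H}w_{ij}=\sum_{I^c\times H^c}w_{ij}.\tag{1}$$

We always assume that the entries are linearly independent over $\mathbb Q$. This holds almost surely for independent continuous entries. Then (D) has just one optimal solution $w$. Let $Z$ be its number of zeros, and define $L^+$ for columns as $K^+$ was defined for rows.

LEMMA 2.1. *We have $K^+=\#\{1\le i\le m:b_i=0\}$, $L^+=\#\{1\le j\le n:c_j=0\}$ and*

$$d=K^++L^+-1-Z.$$

*Every integer in $[K^-,K^+]$ is the number of row level sets of an optimal fit. For any optimal fit, the zeros of $w$, viewed as edges between row and column level sets, form a forest without multiple edges.*

PROOF: Take the network of [3], which has a node for each row and column, an arc for each cell, and arcs between consecutive rows and between consecutive columns. With $w$ fixed, optimality of $(r,s)$ imposes one linear constraint per arc. It is an equation when $w_{ij}=0$, $b_i>0$ or $c_j>0$ respectively, and an inequality otherwise.

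A cycle of tight constraints would make a nonempty signed sum of distinct entries vanish. So at every optimal point the tight arcs form a forest, and their constraints are linearly independent. Any chosen tight inequalities can therefore be made strict by a small move which keeps the other tight constraints. This proves the statements about levels.

There are $Z+(m-K^+)+(n-L^+)$ equations, and additive fits have dimension $m+n-1$, which gives $d$. Contracting the tight order arcs gives the last statement. ∎

Call a level set *odd* or *even* according to its number of cells. This number is $|B|n$ for a set $B$ of rows and $m|D|$ for a set $D$ of columns. Since $w$ sums to zero over a level set, its degree in the forest has this parity.

LEMMA 2.2. *Let an optimal fit have $Y$ odd level sets, counting rows and columns together. Let $\mathcal S$ be a family of level sets meeting every edge of the forest. Then $|Z-Y|\le2|\mathcal S|$. If $d=0$, at most $2|\mathcal S|$ level sets are even.*

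PROOF: Outside $\mathcal S$, let there be $v_1$ odd vertices and $v_2$ even vertices of positive degree. No two of them are adjacent, so

$$v_1+2v_2\le Z\le v_1+v_2+|\mathcal S|.$$

Hence $v_2\le|\mathcal S|$, and the first claim follows. If $d=0$, the forest is a spanning tree by Lemma 2.1, so every degree is positive. ∎

From now on the entries are independent with a continuous distribution function $F$. We assume that $F$ has a density bounded away from $0$ and $\infty$ on an interval about its median. After a shift, the median is $0$ and the interval is $[-\rho,\rho]$. Put

$$\alpha_n=1-\frac1{2\gamma_n},\quad \beta_n=\gamma_n-\frac12\quad(n\text{ odd}),\qquad\qquad \alpha_n=1,\quad\beta_n=\gamma_n\quad(n\text{ even}).$$

THEOREM 2.3. *Under these assumptions the following hold.*

(a) *As $m\to\infty$, uniformly in $n$,*
$$K^-=(1+o_P(1))\log m,\qquad K^+=(\gamma_n+o_P(1))\log m.$$

(b) *As $mn\to\infty$,*
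$$d=(1+o_P(1))(\beta_n\log m+\beta_m\log n).$$

(c) *If $m$ and $n$ are both even, then $\mathbf P(d=0)=0$. Otherwise, as $mn\to\infty$,*
$$\mathbf P(d=0)=m^{-\alpha_n}\,n^{-\alpha_m}\,(mn)^{o(1)}.$$

If $m$ and $n$ are even, the forest has no leaf, so $Z=0$ and $d\ge1$. The rest is proved in Sections 5 and 6.

## 3. Pooling

Normalize $s_1=0$. Under any system of constraints $r_i\le r_{i'}$ and $s_j\le s_{j'}$, the minimizers of the norm form a nonempty compact set. By convexity of $|\cdot|$, replacing $(r,s)$ and $(r',s')$ by $(r\wedge r',s\vee s')$ and $(r\vee r',s\wedge s')$ does not increase the sum of the two norms. It also preserves the constraints. Hence exactly one minimizer has the least value of $\sum r_i-\sum s_j$. We call it the *low fit*, after the low median of [1]. A local optimum for this two-stage criterion is global, as one sees along a segment.

Given partitions of the rows and columns into blocks, the *pooled fit* is the low fit among effects constant on blocks, with no order restriction.

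Let $\tau$ consist of an ordering of the rows and an ordering of the columns, and take the low fit which is nondecreasing along $\tau$. Read each level set, in the order $\tau$, as a cycle. This defines a permutation $g$ of the rows and a permutation $h$ of the columns.

LEMMA 3.1. *The map $\tau\mapsto(g,h)$ is a bijection, and the low fit along $\tau$ is the pooled fit for the cycles of $g$ and $h$. The same holds if a fixed set of rows is given a common effect and is moved as one item.*

PROOF: The strict inequalities of the low fit are locally inactive, so it is the pooled fit for its level sets.

In any pooled fit, the cells with zero residual connect all blocks. Otherwise, add $t$ to the row effects and subtract $t$ from the column effects of a component not containing column $1$. The norm is affine for small $|t|$, hence constant, while $\sum r_i-\sum s_j$ varies. This is a contradiction. So the effects of two row blocks, or of two column blocks, differ by a nonempty signed sum of distinct entries, and are unequal.

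Suppose that $\tau\ne\tau'$ give the same $(g,h)$. They have the same low fit $x$, so they list the level sets in the same order. Some level set is listed as $B_1B_2$ in $\tau$ and as $B_2B_1$ in $\tau'$. Split it into $B_1$ and $B_2$. Every point near $x$ which is constant on the new blocks is feasible for $\tau$ or for $\tau'$. So $x$ is the pooled fit for the new blocks, although $B_1$ and $B_2$ have equal effects.

This contradiction shows that the map is injective, and both sets have the same size. The argument is unchanged when rows are glued into an item. ∎

Imposing the restriction along a uniform random $\tau$, independent of $A$, does not change the law of $(d,K^-,K^+,L^+)$. By Lemma 3.1, **$g$ and $h$ are then uniform, and $A,g,h$ are independent.** Their cycles will be called blocks, and $K,L$ will denote their numbers.

The matrix $w$ is the unique maximizer of $\sum a_{ij}w_{ij}$ among $\{0,\pm1\}$ matrices with zero sum on every block. Indeed, any such matrix has value at most the norm of the pooled residuals, and $w$ attains it. This description defines $w$ for every pair of partitions, and Condition A holds with the pooled fit.

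Let $\mathcal G$ be generated by $g,h$ and the unordered contents of $A$ in the sets $B\times\{j\}$, for row blocks $B$. Rearranging such a set leaves the pooled fit unchanged and rearranges $w$ in the same way. Therefore, given $\mathcal G$, the strings $(w_{ij})_{i\in B}$ have fixed contents and are shuffled uniformly and independently. Each has at most one zero. Define $\mathcal G'$ in the same way from the sets $\{i\}\times D$, for column blocks $D$.

The row sums of $w$, taken around the cycle $B$, are the steps of a closed walk. Let $M_B$ be the number of its $|B|$ positions at which it is minimal, and define $M_D$ likewise. Along $\tau$, the sequence $b$ is nonnegative and vanishes at the ends of $B$. Lemma 2.1 gives

$$K^+=\sum_BM_B,\qquad d=\sum_B(M_B-1)+\sum_D(M_D-1)+(K+L-1-Z).\tag{2}$$

All terms in the formula for $d$ are nonnegative.

We use the following standard facts about $g$; see [12]. The expected number of $k$-cycles is $1/k$, the cycle through a given point has uniform length, and $\mathbf E2^K=m+1$. The numbers of all cycles and of cycles of odd length are $(1+o_P(1))\log m$ and $(\frac12+o_P(1))\log m$.

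Put $J=\lceil\log^2m\rceil$ and fix $0<\varepsilon\le1/6$. Call $g$ *starlike* if all its cycle lengths are odd, one exceeds $m/2$, and the others lie in $[J,m^{1-\varepsilon}]$.

LEMMA 3.2. *For weights $y_k\ge0$,*

$$\mathbf E\prod_By_{|B|}\le\frac{\max y_k}{m}\exp\sum_{k\le m}\frac{y_k}k.\tag{3}$$

*Uniformly for $1/5\le y\le1$,*

$$\mathbf E[y^K;\ g\text{ starlike}]\ge m^{-1+y(1-\varepsilon)/2-o(1)}.\tag{4}$$

PROOF: By Cauchy's formula, the left side of (3) is the coefficient $e_m$ of $z^m$ in $\exp\sum_{k\le m}y_kz^k/k$. Now use $me_m=\sum_ky_ke_{m-k}$.

For (4), take independent Poisson variables $N_k$ with means $y/k$, for odd $k\in[J,m^{1-\varepsilon}]$. Let $\lambda$ be the sum of the means and $V=\sum kN_k$. Cauchy's formula bounds the left side below by

$$(y/m)\,e^\lambda\,\mathbf P(V<m/2,\ m-V\text{ odd}).$$

Since $\mathbf EV=o(m)$ and $\lambda\to\infty$, this probability tends to $1/2$. ∎

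The same definition and proof apply to $h$, with the same $J$, when $\log n$ is of the order of $\log m$.

## 4. Closed Walks

Let $u_t$ be the probability that $t$ independent fair signs sum to zero. For $|z|\le1$,

$$\sum_{t\ge1}\frac{u_tz^t}{t}=\log\frac2{1+\sqrt{1-z^2}}.$$

Summing over the $n$th roots of unity gives

$$\log\gamma_n=\sum_{l\ge1}u_{ln}/l.$$

In particular $1<\gamma_n\le4$ and $\gamma_n\to1$.

Consider a $k\times n$ array of entries $0,\pm1$, with total zero and at most one zero in each column. Shuffle its columns uniformly and independently. Let $S_t$ be the sum of the first $t$ rows, and let $M$ count the minima of $S_1,\dots,S_k$. A column is *$\varepsilon$-balanced* if each sign occurs at least $(\frac12-\varepsilon)k$ times.

LEMMA 4.1. *Suppose that $\nu\ge1$ columns are $\frac16$-balanced. With an absolute constant $C$:*

(i) *$\mathbf EM^2\le C$ and $\mathbf EM\le1+C\nu^{-1/4}$.*

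(ii) *The probability that $S$ is nonnegative and vanishes somewhere in $[J,k-J]$ is at most $C/(k\sqrt J)$.*

(iii) *If $k\ge1/\varepsilon$ and at least $\min(n,1/\varepsilon)$ columns are $\varepsilon$-balanced, then*
$$|\mathbf EM-\gamma_n|+|\mathbf P(M=1)-1/\gamma_n|\le\omega(\varepsilon),$$
*where $\omega$ is a universal function tending to $0$ with $\varepsilon$.*

PROOF: For a nonempty set $I$ of rows with sum zero, let $\psi(I)=(|I|-1)!$. Let $\varphi(I)$ count the orderings of $I$ whose proper partial sums are positive. Both functions are zero on all other sets. Multiply set functions by the rule $(ff')(I)=\sum_{I'\subseteq I}f(I')f'(I\setminus I')$.

Cutting at the minima shows that $\varphi^\mu/\mu$ counts the cyclic orders with $\mu$ minima. Hence $\psi=-\log(1-\varphi)$. Also $e^\psi=1/(1-\varphi)$ counts the orderings with nonnegative partial sums and total zero.

Let $p=p(k_1,\dots,k_\mu)$ be the probability that consecutive groups of rows of these positive sizes all have sum zero. Evaluating at the set of all rows, put

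$$T_\mu=\frac{\mathbf E\psi^\mu}{(k-1)!}=\sum_{k_1+\dots+k_\mu=k}\frac{k\,p}{k_1\cdots k_\mu}.$$

The rows are exchangeable. So the identities $\sum_{\mu\ge1}\varphi^\mu=e^\psi-1$, $\sum\mu\varphi^\mu=e^{2\psi}-e^\psi$ and $\varphi=1-e^{-\psi}$ give

$$\mathbf EM=\sum_{\mu\ge1}\frac{T_\mu}{\mu!},\qquad \mathbf EM^2=\sum_{\mu\ge1}\frac{(2^\mu-1)T_\mu}{\mu!},\qquad \mathbf P(M=1)=\sum_{\mu\ge1}\frac{(-1)^{\mu-1}T_\mu}{\mu!}.\tag{5}$$

We bound $p$ in two ways. First choose a balanced column, and condition on the other columns and on the position of its zero, if any. Its signs are distributed as independent signs with success probability in $[\frac13,\frac23]$, conditioned on their total being equal to its mean. That event has probability at least $1/(C\sqrt k)$. The usual bound on binomial probabilities gives

$$p\le C^\mu\sqrt{k/(k_1\cdots k_\mu)}.\tag{6}$$

Next, for $\mu\ge2$, choose a row in each of two groups. Let $N$ be the number of columns in which these rows have opposite signs. Such pairs can be swapped independently, so the sum of the first group contains $N$ independent fair signs. Since $N$ is a sum of independent indicators, Chebyshev's inequality gives

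$$p\le C\,\mathbf E(N+1)^{-1/2}\le C(\mathbf EN)^{-1/2}\le C\nu^{-1/2}.\tag{7}$$

At the cost of a factor $\mu$, we may take $k_1$ to be a largest part, so that $k\le\mu k_1$. By (6), a term of $T_\mu$ is then at most $C^\mu(k_2\cdots k_\mu)^{-3/2}$. Thus $T_\mu\le C^\mu$, and for every $R\ge1$,

$$\text{the terms with }k-\max k_l\ge R\text{ contribute at most }C^\mu/\sqrt R.\tag{8}$$

The geometric mean of (6) and (7) similarly gives $T_\mu\le C^\mu\nu^{-1/4}$ for $\mu\ge2$. Since $T_1=1$, this proves (i).

The orderings in (ii) number at most $\sum_{J\le|I|\le k-J}e^\psi(I)e^\psi(I^c)$. On expansion, a partition into $\mu$ parts occurs at most $2^\mu$ times, and it has at least $J$ rows outside its largest part. By (8), the probability is at most $k^{-1}\sum_\mu(2C)^\mu/(\mu!\sqrt J)$.

For (iii), it suffices to consider sequences with $\varepsilon\to0$ in which $n$ tends to infinity or is constant. The first case follows from (i). In the second, any fixed number of rows converges in law to rows of independent fair signs. So $p\to\prod_{l\ge2}u_{nk_l}$ for fixed $k_2,\dots,k_\mu$. By (8), $T_\mu\to\mu(\log\gamma_n)^{\mu-1}$, and dominated convergence in (5) finishes the proof. ∎

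## 5. Levels

Choose $0<\delta\le\rho/4$ with $|F(\pm4\delta)-\frac12|<\varepsilon/2$. Put

$$\kappa=\min_\pm|F(\pm\delta/2)-\tfrac12|,\qquad \eta=\min(\varepsilon,\kappa)/12.$$

Constants $C$ may now depend on $F$ and $\varepsilon$. Call a fit *flat* if, after a change of normalization, $|r_i|\le\delta$ for all but at most $2\eta m$ rows and $|s_j|\le\delta$ for all but at most $2\eta n$ columns.

PROPOSITION 5.1. *With probability at least $1-Ce^{-mn/C}$, every optimal fit is flat.*

PROOF: Number the rows and columns along the imposed order. There are at most $(mn)^2$ products of intervals. By Hoeffding's inequality, both of the following hold with the stated probability:

- Every such rectangle has $|\sum\operatorname{sgn}a_{ij}|<\kappa\eta^2mn/2$.
- Every such rectangle with at least $\eta^2mn$ cells has at least $\kappa\eta^2mn/2$ entries in each of $(0,\delta/2)$ and $(-\delta/2,0)$.

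Call $(i,j)$ central if $\min(i,m+1-i)\ge\eta m$ and $\min(j,n+1-j)\ge\eta n$. Suppose that $\theta_{i_0j_0}>\delta/2$ at a central cell. Choose $t$ with $-s_{j_0}<t<r_{i_0}$, and put $I=\{i:r_i>t\}$ and $H=\{j:s_j>-t\}$. By (1),

$$\sum_{I\times H}(\operatorname{sgn}a_{ij}-w_{ij})+\sum_{I^c\times H^c}(w_{ij}-\operatorname{sgn}a_{ij})<\kappa\eta^2mn.$$

We have $\theta>0$ on the first rectangle and $\theta\le0$ on the second, so every term is nonnegative by Condition A. Each entry in $(0,\delta/2)$ with $i\ge i_0$ and $j\ge j_0$ contributes $2$. This contradicts the second property.

By symmetry, $|\theta|\le\delta/2$ on all central cells. Normalizing a central row effect to zero proves flatness. ∎

Call a set of $k$ cells *regular* if its empirical distribution function is everywhere within $\eta$ of $F$. By the Dvoretzky–Kiefer–Wolfowitz inequality, a fixed set fails to be regular with probability at most $2e^{-2\eta^2k}$. Call a set $B$ of rows *typical* if $|B|\ge1/\varepsilon$ and $B\times\{j\}$ is regular for all but at most $\eta n$ columns. By Markov's inequality, a fixed $B$ satisfies

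$$\mathbf P(B\text{ is not typical})\le Ce^{-|B|/C}.\tag{9}$$

PROPOSITION 5.2. *If a pooled fit is flat and its block $B$ is typical, then $w$ on $B$ satisfies the hypothesis of Lemma 4.1(iii).*

PROOF: At least $(1-3\eta)n$ columns are regular on $B$ and have $|s_j|\le\delta$. If $r_B>2\delta$, the proportion of entries $-1$ in the rows of $B$ is at least $(1-3\eta)(\frac12+\kappa-\eta)>\frac12$. This is impossible, and so is $r_B<-2\delta$.

These columns therefore have $|\theta|\le3\delta$ on $B$, and are $\varepsilon$-balanced. If $3\eta n<1$, they are all the columns. Otherwise they number at least $n/2\ge1/\varepsilon$. ∎

PROPOSITION 5.3. *As $m\to\infty$, $K^+=(\gamma_n+o_P(1))\log m$, uniformly in $n$.*

PROOF: By (9) and $M_B\le|B|$, the blocks which are not typical contribute $O(1)$ in expectation to $K^+$ and to $K$. Flatness of the pooled fit and typicality are determined by $\mathcal G$. Given $\mathcal G$, the $M_B$ are independent.

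If the fit is flat, then on every typical block $M_B$ has conditional mean within $\omega(\varepsilon)$ of $\gamma_n$ and bounded conditional variance. Apply Chebyshev's inequality to (2), use $K=(1+o_P(1))\log m$, and let $\varepsilon\to0$. ∎

PROPOSITION 5.4. *As $m\to\infty$, $0\le K-K^-=O_P(\log\log m)$, uniformly in $n$.*

PROOF: Number the rows along the imposed order. Call $i\in[J,m-J]$ *loose* if $b_i=0$ and some optimal fit has $r_{i-J+1}=r_{i+J}$.

Consider a jump of the low fit between two level sets, each with at least $2J$ rows. Unless its position $i$ is loose, every optimal fit has a jump at a position in $[i-J+1,i+J-1]$. These intervals are disjoint. Hence $K-K^-$ is at most the number of loose positions plus twice the number of row blocks with fewer than $2J$ rows. The latter number has mean $O(\log J)$.

To count loose positions, glue $2J$ fixed rows, in a fixed order, into one item. Order the resulting $m'=m-2J+1$ items, and the columns, uniformly. The middle of the glued item is then uniform on $[J,m-J]$.

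Suppose that this position is loose and that all optimal fits are flat. The low fit with a common effect on the item is then optimal for (P). So it is flat, and its pooled matrix $w$ is the solution of (D). Let $B$ be its block containing the item, and put $k=|B|$. The walk around $B$, started at the middle of the item, is nonnegative. It vanishes at the end of $B$, which it reaches at a time in $[J,k-J]$.

Apply the glued form of Lemma 3.1. The size $k$ is uniform on the $m'$ integers in $[2J,m]$. By (9), Proposition 5.2 and Lemma 4.1(ii),

$$\mathbf E[\#\text{ loose positions};\ \text{all optimal fits are flat}]\le\sum_{k=2J}^m\Big(Ce^{-k/C}+\frac C{k\sqrt J}\Big)=O(1).$$

Proposition 5.1 completes the proof. ∎

## 6. Dimension and Uniqueness

We may assume $m\ge n$. Passing to subsequences, we may also fix both parities and assume one of two cases:

- the *thin case*, in which $n=m^{o(1)}$;
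- the *thick case*, in which $n\ge m^\sigma$ for a fixed $\sigma>0$.

An event is *negligible* if its probability decays faster than every power of $m$. Outside a negligible event, the pooled fit is flat and all row blocks with at least $J$ rows are typical.

In the thin case we apply Lemma 2.2 with the family of column blocks. The thick case needs a smaller family. Call a row block *small* if $|B|\le m^{1-\varepsilon}$, and a column block small if $|D|\le n^{1-\varepsilon}$. Let $N$ count the blocks which are not small. Let $X$ count the zeros of $w$ which join two small blocks. Then Lemma 2.2 applies with

$$|\mathcal S|\le N+2X.\tag{10}$$

PROPOSITION 6.1. *In the thick case there is an event $\Omega$, with negligible complement, having the following properties.*

(i) *On $\Omega$ we have $K,L\le J$. Every column of $w$ is $\varepsilon$-balanced on every row block of size at least $J$, and likewise with rows and columns exchanged.*

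(ii) *For each fixed $q\ge1$ and all large $m$,*
$$\mathbf P(X\ge q,\ \Omega\mid g,h)\le(CJ^6n^{-\varepsilon})^q.$$

PROOF: Let $B_0$ and $D_0$ be largest row and column blocks, chosen from $g,h$. Let $\Omega$ require the following:

- $K,L\le J$, and the pooled fit is flat.
- Every full row and column is regular, and so is every $B\times\{j\}$ and $\{i\}\times D$ with $|B|,|D|\ge J$.
- For each $Q=B\times D_0$ or $B_0\times D$, every open subinterval of $[-\rho,\rho]$ of length $J^2/|Q|$ contains at least $J$ entries of $Q$.

Each requirement fails with negligible probability. For the last, apply Chernoff's bound to a grid of mesh $J^2/(3|Q|)$, using the lower bound on the density.

On $\Omega$, use the normalization from flatness. A row with $r_i>2\delta$ would have at least $(\frac12+\kappa-3\eta)n>n/2$ entries $-1$. So would every row of its block, which is impossible. By symmetry all effects are at most $2\delta$ in absolute value. Hence $|\theta|\le4\delta\le\rho$ everywhere, and (i) follows.

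For (ii), fix $q$ distinct cells, each in a product of two small blocks. Condition on $g,h$ and all other entries. Take two choices of the $q$ entries for which $\Omega$ holds. Let $\theta,\theta'$ be their pooled fits and $w,w'$ their dual matrices, and write $\theta'_{ij}-\theta_{ij}=x_i+y_j$.

Suppose that $\theta'>\theta$ on a product $Q=B\times D$ of blocks. Choose $t\in(-y_D,x_B)$ different from all $x_i$, and put $I=\{x_i>t\}$ and $H=\{y_j>-t\}$. By (1),

$$\sum_{I\times H}(w-w')+\sum_{I^c\times H^c}(w'-w)=0.$$

We have $\theta'>\theta$ on the first rectangle and $\theta'<\theta$ on the second. So every unchanged entry gives a nonnegative term, while the changed entries give at least $-2q$ in all. An unchanged entry of $Q$ strictly between $\theta_Q$ and $\theta'_Q$ gives $2$. There are therefore at most $q$ such entries. The case $\theta'<\theta$ is symmetric.

As $2q<J$, it follows that $|\theta_Q-\theta'_Q|\le J^2/|Q|$ for $Q=B\times D_0$ and $Q=B_0\times D$. Now $|B_0|\ge m/J$, $|D_0|\ge n/J$, and

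$$\theta_{BD}=\theta_{BD_0}+\theta_{B_0D}-\theta_{B_0D_0}.$$

So on $\Omega$, for small $B$ and $D$, the value $\theta_{BD}$ lies in a subinterval of $[-\rho,\rho]$ which does not depend on the $q$ entries. Its length is at most $3J^4n^{-\varepsilon}/(|B||D|)$.

A zero of $w$ requires $a_{ij}=\theta_{ij}$. The $q$ entries are independent, with bounded density on $[-\rho,\rho]$. Thus the probability that $\Omega$ holds and all $q$ cells are zeros is at most the product of $CJ^4n^{-\varepsilon}/(|B||D|)$ over these cells. Sum over the choices of cells and use $KL\le J^2$. ∎

PROPOSITION 6.2. $d=\beta_n\log m+\beta_m\log n+o_P(\log m)$.

PROOF: In the thin case $|\mathcal S|=L=o_P(\log m)$. In the thick case $\mathbf EN\le2\varepsilon\log m+2$, and $X=0$ with probability tending to one. Since $\varepsilon$ is arbitrary, Lemma 2.2 gives in both cases

$$Z=Y+o_P(\log m)=\tfrac12\mathbf 1_{n\text{ odd}}\log m+\tfrac12\mathbf 1_{m\text{ odd}}\log n+o_P(\log m).$$

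Proposition 5.3 gives $K^+$. Its transpose gives $L^+=\gamma_m\log n+o_P(\log m)$, a statement which is trivial for bounded $n$. Now apply Lemma 2.1. ∎

PROPOSITION 6.3. $\mathbf P(d=0)\le m^{-\alpha_n}n^{-\alpha_m}m^{o(1)}$.

PROOF: Fix $0<\xi<1$.

In the thin case, $d=0$ implies that every $M_B=1$ and that at most $2L$ row blocks are even. Put $y_k=1$ for $k<J$. For $k\ge J$, put $y_k=\gamma_n^{-1}+\omega(\varepsilon)$, multiplied by $\xi$ if $kn$ is even. Condition on $\mathcal G$ and apply Lemma 4.1(iii). Up to a negligible term,

$$\mathbf P(d=0)\le\mathbf E\xi^{-2L}\ \mathbf E\prod_By_{|B|}.$$

By (3), the first factor is $m^{o(1)}$ and the second is at most $m^{-\alpha_n+O(\xi+\omega(\varepsilon))+o(1)}$. Let $\xi,\varepsilon\to0$, and note that $n^{-\alpha_m}=m^{o(1)}$.

In the thick case, use Proposition 6.1 to choose $q$ with $\mathbf P(X\ge q)\le m^{-3}$ for large $m$. Let $E$ be the number of even blocks. By Lemma 2.2 and (10),

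$$\mathbf P(d=0)\le m^{-3}+\xi^{-4q}\,\mathbf E\xi^{E-2N}.$$

The expectation factors over $g$ and $h$. By (3), the factor for $g$ is at most

$$m^{-1+\frac12\mathbf 1_{n\text{ odd}}+\xi+\varepsilon/\xi^2+o(1)},$$

and the factor for $h$ obeys the transposed bound. Since $\gamma_m,\gamma_n\to1$, it suffices to let $\varepsilon\to0$ and then $\xi\to0$. ∎

PROPOSITION 6.4. *If $m$ or $n$ is odd, then $\mathbf P(d=0)\ge m^{-\alpha_n}n^{-\alpha_m}m^{-o(1)}$.*

PROOF: By (2), we need $Z\ge K+L-1$ and all $M_B=M_D=1$. In each case we first restrict $(g,h)$ to an event $U$.

*Thick case.* If $m$ and $n$ are odd, let $U$ require both permutations to be starlike. If $n$ is even, require $g$ to be one cycle and $h$ to be starlike. If $m$ is even, exchange these requirements. By (4),

$$\mathbf P(U)\ge m^{-\alpha_n}n^{-\alpha_m}m^{-\varepsilon-o(1)}.$$

When the parities differ, one side has a single block and every block on the other side is odd. Thus $Z\ge K+L-1$.

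When both are odd and $X=0$, each small block is joined by exactly one zero to the large block on the other side. The number $L$ is odd, so $B_0$ receives an even number of zeros from small column blocks. Since $B_0$ is odd, it is also joined to $D_0$. Again $Z=K+L-1$.

On $U$ all blocks have size at least $J$. By Proposition 6.1 and Lemma 4.1(i), given $(g,h)\in U$, the probability that $\Omega$ holds while $X>0$ or some $M_B$ or $M_D$ exceeds $1$ is at most $CJ^6n^{-\varepsilon}+CJn^{-1/4}=o(1)$. Hence $\mathbf P(d=0)\ge(1-o(1))\mathbf P(U)$. Let $\varepsilon\to0$.

*Thin case.* If $n$ is odd, let $U$ require $g$ to be starlike and $h$ to be one cycle. If $n$ is even, require $g$ to be one cycle and $h$ to have two cycles, of lengths $1$ and $n-1$. As above, $Z\ge K+L-1$. The requirement on $h$ has probability at least $1/n=m^{-o(1)}$.

Let $U'$ be the event that $U$ holds and all $M_B=1$. For small $\varepsilon$, conditioning on $\mathcal G$ and using Lemma 4.1(iii) and (4) gives

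$$\mathbf P(U')\ge m^{-\alpha_n-O(\varepsilon+\omega(\varepsilon))-o(1)}.$$

The event $U'$ depends only on $g,h$ and the row sums of $w$, so it belongs to $\mathcal G'$.

It remains to treat the column block $D$ of size $n$ or $n-1$, when $|D|\ge2$. Outside a negligible event, every pair of distinct columns $j,j'$ has at least $m/8$ rows with $a_{ij}>2\delta$ and $a_{ij'}<-2\delta$. A flat fit has two columns in $D$ with $|s_j|\le\delta$. Thus at least $m/8-2\eta m\ge m/16$ rows of $w$ contain both signs within $D$. This last property is also determined by $\mathcal G'$.

If $M_D>1$, one of at most $n^2$ proper arcs of the cycle $D$ has sum zero. Fix an arc, a column in it, and a column of $D$ outside it. Given $\mathcal G'$, each of the rows just found has opposite signs in these two columns with probability at least $n^{-2}$, independently. The swapping argument of (7) bounds the probability of a zero sum by $Cn/\sqrt m$.

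So $M_D>1$ has conditional probability at most $Cn^3/\sqrt m=o(1)$. Therefore $\mathbf P(d=0)\ge(1-o(1))\mathbf P(U')$. Let $\varepsilon\to0$. ∎

Part (a) of Theorem 2.3 follows from Propositions 5.3 and 5.4, part (b) from Proposition 6.2, and part (c) from Propositions 6.3 and 6.4.
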